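# Nowhere active generators and optimality conditions for quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the optimality conditions of Suzuki and Kuroiwa can be extended by a good choice of generator. On every infinite-dimensional normed space, we construct a real-analytic quasiconvex function without critical points such that no element of any generator is active at any point. Its subdifferential with respect to a generator is therefore always empty. On a separable Banach lattice, we prove that a continuous quasiconvex function with bounded level sets and only nowhere active generators exists if and only if the lattice contains $c_0$.

*Keywords:* quasiconvex programming, generator, subdifferential, constraint qualification, Banach lattice

## 1. Introduction

Our starting point is the problem
$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\ \forall i\in I,$$
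where $f$ and $g_i$ are lower semicontinuous (lsc) quasiconvex functions on a real normed space $X$. Penot and Volle [10] showed that such a function can be written as $\sup_{s\in S}k_s\circ w_s$, with $w_s\in X^*$ and $k_s$ lsc and non-decreasing. Suzuki and Kuroiwa [16] call the family $G=\{(k_s,w_s)\}$ a generator, and they build a subdifferential $\partial_Gf(x_0)$ from the elements active at $x_0$. For finite or compact generators with suitable continuity properties, they proved that a local minimizer $x_0$ of $f$ in a closed convex set $A$ satisfies
$$0\in\partial_Gf(x_0)+N_A(x_0).\tag{1}$$
They also extended the basic constraint qualification of Li, Ng and Pong [7] to a condition on the active elements of generators of the $g_i$, called the Q-BCQ. See [15, 17] for later developments.

A function has many generators, and Example 2 of [16] shows that changing the generator can restore the constraint qualification. We ask whether every sufficiently regular function has a generator for which this theory works. The least one needs is a *contact point*, that is, a point at which some element of some generator is active.

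Earlier results give contact points in several situations. For proper lsc convex functions on Banach spaces, they are dense in the domain by the Brøndsted–Rockafellar theorem [2]. For Lipschitz quasiconvex functions, every point is a contact point by the work of Plastria [12] and Martínez-Legaz [9]. If $k_s$ need not be lsc, then every continuous quasiconvex function is an attained supremum at every point, which underlies the subdifferential of Greenberg and Pierskalla [4]. To our knowledge, no continuous quasiconvex function without contact points has been given before. We prove the following.

- Every infinite-dimensional normed space carries a real-analytic quasiconvex function with no critical point and no contact point. Its derivative can be made to grow arbitrarily slowly (Theorem 1), so the Lipschitz assumption is sharp.
- Every Banach space with a complemented copy of $c_0$ carries a locally Lipschitz quasiconvex function with bounded level sets and no contact point (Theorem 2).
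- A continuous real-valued quasiconvex function with bounded level sets has contact points on every level above its infimum, provided that $X$ is a Banach space with the point of continuity property or a closed subspace of a separable Banach lattice not containing $c_0$ (Theorem 3 and Lemma 4).

The last two results settle the question for separable Banach lattices. For the functions in the first two results, every point solves a linearly constrained problem at which (1) fails for every generator.

The paper is arranged as follows. Section 2 characterizes contact points and relates them to (1) and the Q-BCQ. Section 3 treats Lipschitz functions and the analytic example. Section 4 treats bounded level sets. Section 5 discusses the scope of the results through examples.

## 2. Preliminaries

Let $X\neq\{0\}$ be a real normed space with closed unit ball $B_X$. For $A\subset X$, we write $\sigma_A(w)=\sup_{x\in A}\langle w,x\rangle$, with $\sigma_\emptyset=-\infty$. The normal cone of a convex set $A$ at $x$ is $N_A(x)$. The level sets of $f$ are $L(f,\le,r)=\{x\mid f(x)\le r\}$, and $L(f,<,r)$ is defined similarly.

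Let $Q$ be the set of lsc non-decreasing functions from $\mathbb R$ to $[-\infty,\infty]$. A family $G=\{(k_s,w_s)\mid s\in S\}\subset Q\times X^*$ is a *generator* of $f$ if $f=\sup_s k_s\circ w_s$. When each $k_s$ has a finite lower left-hand Dini derivative $D_-k_s$ everywhere, the subdifferential of [16] is
$$\partial_Gf(x)=\operatorname{cl\,co}\{D_-k_s(\langle w_s,x\rangle)w_s\mid s\in S(x)\},\qquad S(x)=\{s\mid k_s(\langle w_s,x\rangle)=f(x)\}.$$

Let $\{(k_t,w_t)\mid t\in T\}$ be a generator of $g$, and let $A=L(g,\le,0)$. As in [16], the constraint $g\le0$ satisfies the *Q-BCQ* at $x\in A$ if $N_A(x)$ is the convex cone generated by $\{w_t\mid t\in T(x)\}$, where
$$T(x)=\{t\mid k_t(\langle w_t,x\rangle)=0,\ k_t^{-1}(0)=\langle w_t,x\rangle\},\qquad k^{-1}(0)=\sup\{b\mid k(b)\le0\}.$$

**Definition 1.** Suppose that $f(x)\in\mathbb R$ and $w\in X^*$. We call $(x,w)$ a *contact pair* of $f$, and $x$ a *contact point*, if there is $k\in Q$ with $k\circ w\le f$ on $X$ and $k(\langle w,x\rangle)=f(x)$.

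Such a pair $(k,w)$ can be added to any generator. So for lsc quasiconvex $f$, a point $x$ with $f(x)\in\mathbb R$ is a contact point exactly when $S(x)\ne\emptyset$ for some generator.

**Lemma 1.** *Let $f(x)\in\mathbb R$. Then $(x,w)$ is a contact pair if and only if*
$$\sigma_{L(f,\le,s)}(w)<\langle w,x\rangle\quad\text{for all } s<f(x).\tag{2}$$

*Proof.* Let $k$ be as in Definition 1 and let $s<f(x)$. Since $k$ is lsc, $k(b)>s$ for some $b<\langle w,x\rangle$. Then $f(y)>s$ whenever $\langle w,y\rangle\ge b$, which gives (2).

Conversely, assume (2) and put
$$k(t)=\sup\{s<f(x)\mid \sigma_{L(f,\le,s)}(w)<t\}.$$
Each set $\{t\mid k(t)>a\}$ is a union of open intervals unbounded above, so $k\in Q$. If $\sigma_{L(f,\le,s)}(w)<\langle w,y\rangle$, then $f(y)>s$. Hence $k\circ w\le f$, and (2) gives equality at $x$. ∎

**Lemma 2.** *Let $f:X\to\mathbb R$ be continuous and quasiconvex, with no contact point. Then the following hold at every $x_0\in X$.*

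(i) *$\partial_Gf(x_0)=\emptyset$ for every generator $G$ for which it is defined.*

(ii) *There is $w\ne0$ such that $x_0$ minimizes $f$ in the half-space $A=\{x\mid\langle w,x-x_0\rangle\ge0\}$. Thus (1) fails at a global minimizer.*

(iii) *The constraint $f-f(x_0)\le0$ has a strictly feasible point, but it fails the Q-BCQ at $x_0$ with respect to every generator.*

*Proof.* Statement (i) is immediate. Put $U=L(f,<,f(x_0))$. This open convex set is nonempty, since otherwise $(x_0,0)$ would be a contact pair. Choose $w\neq0$ with $\langle w,y\rangle<\langle w,x_0\rangle$ for all $y\in U$. This proves (ii).

A point of $L(f,\le,f(x_0))\setminus\operatorname{cl}U$ could be strongly separated from $U$, and would be a contact point by Lemma 1. Hence the feasible set in (iii) is $\operatorname{cl}U$, and $w$ is a nonzero normal to it at $x_0$. But $T(x_0)=\emptyset$, because any $t\in T(x_0)$ would give a contact pair $(x_0,w_t)$. ∎

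The functions constructed below are bounded from below, so they do have generators for which $\partial_Gf$ is defined. Indeed, for $\inf f<s<f(x)$, choose $w$ with $b=\sigma_{L(f,\le,s)}(w)<\langle w,x\rangle$. Take a smooth non-decreasing $k$ equal to $\inf f$ on $(-\infty,b]$ and to $s$ on $[\langle w,x\rangle,\infty)$. These pairs, together with the constant $\inf f$, generate $f$.

We shall use the Brøndsted–Rockafellar theorem [2] in the following form.

**(BR)** *Let $C$ be a closed convex subset of a Banach space, $y\in C$, $v\in X^*$ and $\alpha,\beta>0$. If $\sigma_C(v)-\langle v,y\rangle\le\alpha\beta$, then there are $x\in C$ and $w\in X^*$ with $\langle w,x\rangle=\sigma_C(w)$, $\|x-y\|\le\alpha$ and $\|w-v\|\le\beta$.*

## 3. The optimality condition and an analytic counterexample

We first note that (1) extends to all Lipschitz quasiconvex functions, without any compactness. The minorants used in the proof are those of [9, 12].

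**Proposition 1.** *Let $f:X\to\mathbb R$ be Lipschitz and quasiconvex. Let $G$ consist of all $(k,w)\in Q\times X^*$ such that $k$ is real-valued and Lipschitz and $k\circ w\le f$. Then $G$ is a generator of $f$, and (1) holds whenever $x_0$ is a local minimizer of $f$ in a convex set $A$.*

*Proof.* Let $\Lambda>0$ be a Lipschitz constant. Fix $x_0\in X$, and put $r=f(x_0)$ and $U=L(f,<,r)$. If $U=\emptyset$, the constant $r$ is an active minorant and $0\in\partial_Gf(x_0)$.

Suppose $U\ne\emptyset$. By separation, there are $w$ with $\|w\|=1$ and $b=\sigma_U(w)\le\langle w,x_0\rangle$. For any such $w$, we have $f\ge r$ on the half-space $\{y\mid\langle w,y\rangle\ge b\}$. Hence $k(t)=r+\Lambda\min\{0,t-b\}$ satisfies $k\circ w\le f$, with equality at $x_0$. So $G$ is a generator.

Now let $x_0$ be a local minimizer in $A$. If $x_0\notin\operatorname{cl}U$, we can take $b<\langle w,x_0\rangle$, and then $0\in\partial_Gf(x_0)$. If $x_0\in\operatorname{cl}U$, then $U\cap A=\emptyset$, since $y\in U\cap A$ would give $(x_0,y]\subset U\cap A$. Choose $w$ of norm one with $\sigma_U(w)\le\inf_Aw$. Both numbers equal $\langle w,x_0\rangle$. Thus $\Lambda w\in\partial_Gf(x_0)$ and $-\Lambda w\in N_A(x_0)$. ∎

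The next theorem shows that allowing any unbounded growth of the derivative permits failure at every point.

**Theorem 1.** *Let $X$ be an infinite-dimensional normed space, and let $\theta:[0,\infty)\to(0,\infty)$ be non-decreasing and unbounded. There are a real-analytic quasiconvex function $f:X\to(0,1)$ and a sequence $\{p_N\}\subset X$ such that*

(i) *$0<\|f'(x)\|\le\theta(\|x\|)$ for all $x\in X$,*

(ii) *$f(p_N)\to0$, and $\langle f'(x),p_N-x\rangle\to0$ for all $x\in X$,*

(iii) *$f$ has no contact point.*

The idea is to make all level sets cones with a common vertex that lies outside the space.

*Proof.* We first work on the affine space $H=\{y=(y_n)_{n\ge1}\mid y_n\to1\}$, a translate of $c_0$. Put
$$a_n=4^{-n^2},\qquad q(y)=\sum_na_ny_n^2>0,\qquad \rho_n(y)=\sqrt{y_n^2+a_nq(y)}.$$
Then $\sum_n\sqrt{a_n}<1$ and $0<\rho_n-|y_n|\le\sqrt{a_nq}$. So the series
$$\Psi(y,t)=\sum_{n\ge1}\big\{(\rho_n(y)-y_n)-t^n(\rho_n(y)+y_n)\big\}$$
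converges for $y\in H$ and $0\le t<1$. Its $n$th term is $(1-t^n)\rho_n-(1+t^n)y_n$, which is convex in $y$. Moreover, $\Psi(y,0)>0$, $\Psi(y,t)\to-\infty$ as $t\uparrow1$, and
$$\Delta:=-\frac{\partial\Psi}{\partial t}=\sum_nnt^{n-1}(\rho_n+y_n)>0.$$
Hence $\Psi(y,\cdot)$ has a unique zero $F(y)\in(0,1)$. Since $F(y)\le t$ is equivalent to $\Psi(y,t)\le0$, the function $F$ is quasiconvex.

To see that $F$ is analytic, fix $y\in H$, and let $z-y$ range over a small ball in complex $c_0$. Then $z_n^2+a_nq(z)$ has positive real part for every $n$. For large $n$ this holds because $z_n$ is near $1$, and for the other $n$ it holds by continuity. So all $\rho_n$ extend holomorphically to this ball, and
$$\rho_n-z_n=\frac{a_nq(z)}{\rho_n+z_n}=O(a_n)$$
uniformly on it. The series for $\Psi$ therefore converges uniformly for these $z$ and complex $|t|\le t_0<1$. Thus $\Psi$ is analytic, and so is $F$ by the implicit function theorem.

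Let $t=F(y)$. Termwise differentiation gives $F'(y)d=\Delta^{-1}\sum_n\mu_nd_n$ for $d\in c_0$, where
$$\mu_n=(1-t^n)\frac{y_n}{\rho_n}-(1+t^n)+\kappa a_ny_n,\qquad\kappa=\sum_j(1-t^j)\frac{a_j}{\rho_j}.$$
We claim that
$$\mu\in\ell_1\setminus\{0\},\qquad|\mu_n|\le3,\qquad\sum_n\mu_ny_n=0.\tag{3}$$
The first statement follows from $\mu_n=-2t^n+O(a_n)$ and $a_n=o(t^n)$. The second follows from $\kappa\le1/\sqrt q$ and $a_n|y_n|\le\sqrt q$. For the third, $\sum_n\kappa a_ny_n^2=\sum_n(1-t^n)a_nq/\rho_n$, and so
$$\sum_n\mu_ny_n=\sum_n\Big\{(1-t^n)\frac{y_n^2+a_nq}{\rho_n}-(1+t^n)y_n\Big\}=\Psi(y,t)=0.$$

Let $z^N\in H$ have coordinates $0$ for $n<N$ and $1$ for $n\ge N$. For $0\le t<1$,
$$\Psi(z^N,t)\le\sqrt{q(z^N)}-2t^N\le2^{1-N^2}-2t^N.$$
Therefore $F(z^N)\le2^{-N}$.

We now transfer $F$ to $X$. Take a biorthogonal sequence $(e_n,e_n^*)\in X\times X^*$ with $\|e_n^*\|=1$. Put $b_N=\sup_{0<t<1}t^{-N-1}e^{-1/t}$. Choose $0<R_1<R_2<\cdots$ tending to infinity with $\theta(R_N)\ge b_{N+1}$. Then choose $\varepsilon_n>0$ with
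$$\varepsilon_n\le\frac1{2R_n},\qquad3\sum_n\varepsilon_n\le\min\Big\{1,\frac{\theta(0)}{b_1}\Big\}.$$
Define
$$y(x)=\big(1+\varepsilon_n\langle e_n^*,x\rangle\big)_{n\ge1},\qquad f(x)=\exp\big(-1/F(y(x))\big).$$
The map $x\mapsto y(x)$ is continuous and affine, so $f$ is analytic and quasiconvex. With $t$, $\mu$ and $\Delta$ evaluated at $y(x)$,
$$f'(x)=c\sum_n\mu_n\varepsilon_ne_n^*,\qquad c=\frac{t^{-2}e^{-1/t}}{\Delta}>0.$$
This is nonzero by (3) and biorthogonality.

Let $N$ be the least index with $\|x\|\le R_N$. Then $y_N(x)\ge1/2$, so $\Delta\ge t^{N-1}$ and $\|f'(x)\|\le3b_N\sum_n\varepsilon_n$. For $N=1$ this is at most $\theta(0)$. For $N>1$ it is at most $b_N\le\theta(R_{N-1})\le\theta(\|x\|)$. This proves (i).

Put $p_N=-\sum_{n<N}e_n/\varepsilon_n$. Then $y(p_N)=z^N$, so $f(p_N)\to0$. By (3),
$$\langle f'(x),p_N-x\rangle=c\sum_n\mu_n\big(z_n^N-y_n(x)\big)=c\sum_{n\ge N}\mu_n\to0.$$
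This proves (ii).

Finally, suppose that $(x,w)$ is a contact pair. By (2), $\langle w,d\rangle<0$ whenever $\langle f'(x),d\rangle<0$. Hence $w$ is a positive multiple of $f'(x)$. For $s=f(x)/2$, statement (ii) gives
$$\sigma_{L(f,\le,s)}(w)\ge\lim_N\langle w,p_N\rangle=\langle w,x\rangle,$$
contradicting (2). ∎

The assumption on the dimension is necessary.

**Corollary 1.** *For a normed space $X$, the following are equivalent:*

(i) *$X$ is finite-dimensional,*

(ii) *every lsc quasiconvex $f:X\to\mathbb R$ has a contact point,*

(iii) *every real-analytic quasiconvex $f:X\to\mathbb R$ has a contact point.*

*Proof.* By Theorem 1, it remains to show that (i) implies (ii). Among the nonempty level sets, choose $C=L(f,\le,r)$ whose lineality space $M$ has the least dimension. Every nonempty $L(f,\le,s)$ with $s\le r$ then has lineality space $M$.

Let $M'$ be a complement of $M$. The closed convex set $C\cap M'$ contains no line, so it has an exposed point $x$ [13, Corollary 18.5.3 and Theorem 18.6]. Thus $x$ is the only maximizer on $C\cap M'$ of some $w$ vanishing on $M$. The set $\{y\in C\cap M'\mid\langle w,y-x\rangle\ge-1\}$ has no recession direction, so it is compact. For $s<f(x)$, the set $L(f,\le,s)\cap M'$ is closed and misses $x$. Hence (2) holds. ∎

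## 4. Functions with bounded level sets

In this section, $X$ is a Banach space. By Lemma 1, every strongly exposed point of a level set of a lsc quasiconvex function $f:X\to\mathbb R$ is a contact point. If $X$ has the Radon–Nikodým property, every nonempty closed bounded convex set has such a point [11]. We show that without this property the answer depends on the space: it is negative in $c_0$ and, for continuous functions, positive in $L_1[0,1]$.

**Theorem 2.** *Suppose that the Banach space $X$ has a complemented subspace isomorphic to $c_0$. Then there is a locally Lipschitz quasiconvex function $f:X\to(0,\infty)$ with bounded level sets and no contact point.*

We begin with the building blocks. They are based on the classical nowhere differentiable Lipschitz curve $u\mapsto(j^{-1}\sin ju)_j$ in $c_0$; see [3] for the corresponding vector measures.

Let $E=c_0$, with coordinates $y_0,y_1,\dots$, and let $e_j$ now denote the unit vectors of $E^*=\ell_1$. Put
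$$\varphi(u)=(3,\cos u,\cos2u,\dots)\in\ell_\infty.$$
Dirichlet's approximation theorem gives $\limsup_j\cos ju=1$. Hence, for every $u$,
$$\text{no } y\in E \text{ satisfies } |y_j-\cos ju|\le\tfrac12\text{ for all } j\ge1.\tag{4}$$
However, the coordinatewise averages $\frac1{b-a}\int_a^b(\varphi(u),u)\,du$ belong to $E\times\mathbb R$. For $t>0$, let $M_t$ be the closed convex hull of these averages over $0\le a<b\le t$. Its support function is
$$m(v,\alpha,t)=\max_{0\le u\le t}\big(\langle v,\varphi(u)\rangle+\alpha u\big),\qquad(v,\alpha)\in\ell_1\times\mathbb R,$$
because the function being maximized is continuous in $u$. With $\pi$ the projection onto $E$, define
$$K_t=\operatorname{cl\,co}\big((B_E\times\{0\})\cup M_t\big),\qquad J_t=\operatorname{cl}\big(\pi M_t+\tfrac12B_E\big).$$
These sets increase with $t$. We have $K_t\subset3B_E\times[0,t]$, and
$$\sigma_{K_t}(v,\alpha)=\max\{\|v\|,m(v,\alpha,t)\},\qquad\sigma_{J_t}(v)=\tfrac12\|v\|+m(v,0,t).$$

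**Lemma 3.** *Let $r>0$.*

(i) *$K_r=\bigcap_{t>r}K_t$, $J_r=\bigcap_{t>r}J_t$, and $\bigcap_{t>0}J_t=\emptyset$.*

(ii) *If $\|y\|\le1/4$, then $(y,s)\in K_r$ if and only if $0\le s\le r(1+y_0)/4$.*

(iii) *If $(v,\alpha)$ attains its supremum over $K_r$ at $(y,s)$, then $\sigma_{K_t}(v,\alpha)=\sigma_{K_r}(v,\alpha)$ for some $t\in(0,r)$. If $y_0\ne3$, this holds for all $t\in(0,r)$.*

(iv) *If $v$ attains its supremum over $J_r$, then $\sigma_{J_t}(v)=\sigma_{J_r}(v)$ for some $t\in(0,r)$.*

*Proof.* (i) The first two equalities hold because the support functions are continuous in $t$. If $y\in\bigcap_{t>0}J_t$, testing with $\pm e_j$ gives $|y_j-1|\le1/2$ for all $j\ge1$, contrary to (4).

(ii) The inequalities hold on $B_E\times\{0\}$ and on $M_r$, hence on $K_r$. Conversely, put $\lambda=(1+y_0)/4\in[3/16,5/16]$ and take $(y',s')\in M_r$. Then $y_0-\lambda y_0'=\lambda-1$, and $|y_j-\lambda y_j'|\le1/4+\lambda\le1-\lambda$ for $j\ge1$. Thus $y-\lambda y'\in(1-\lambda)B_E$, and $(y,\lambda s')\in K_r$. Since $s'$ can be any number in $(0,r)$ and $K_r$ is closed, (ii) follows.

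For the remaining parts we use the following observation. If $m(v,\alpha,t)<m(v,\alpha,r)$ for all $t\in(0,r)$, then $u=r$ is the only maximizer defining $m(v,\alpha,r)$. The maximizers for $v+\eta e_j$ then tend to $r$ as $\eta\to0$, so
$$m(v+\eta e_j,\alpha,r)=m(v,\alpha,r)+\eta\cos jr+o(\eta)\qquad(j\ge1).\tag{5}$$

(iii) If $\sigma_{K_r}(v,\alpha)=\|v\|$, the equality holds for all $t\in(0,r)$. Otherwise $\sigma_{K_r}=m(\cdot,\cdot,r)$ near $(v,\alpha)$. For small $|\eta|$ and all $j\ge 0$, we then have
$$m(v+\eta e_j,\alpha,r)\ge m(v,\alpha,r)+\eta y_j.$$
The case $j=0$ gives $y_0=3$. If no suitable $t$ existed, (5) would give $y_j=\cos jr$ for all $j\ge1$, contrary to (4).

(iv) If the supremum is attained at $y$, then
$$m(v+\eta e_j,0,r)+|\eta|/2\ge m(v,0,r)+\eta y_j.$$
If no suitable $t$ existed, (5) would give $|y_j-\cos jr|\le1/2$ for all $j\ge1$, again contrary to (4). ∎

*Proof of Theorem 2.* Let $Z$ be the space of sequences $z=(z_n)_{n\ge0}$ in $E$ with $\|z_n\|\to0$, under the supremum norm. It is isometric to $c_0$. The statement is invariant under isomorphisms, so we may assume that $X=Y\oplus Z$ with the maximum norm. Put
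$$\Gamma=B_Y\times\{z\in Z\mid|z_{n,j}|\le2^{-n-j}\text{ for all } n,j\}.$$
The second factor is compact, and $\bigcup_{R>0}R\Gamma$ is dense in $X$.

For $t>0$, let $C_t$ be the set of all points
$$x=z+\bar s\gamma,\qquad z\in Z,\quad\gamma\in\Gamma,\quad z_0\in J_t,\quad(z_n,s_n)\in K_t\ (n\ge1),\quad\bar s=\sum_{n\ge1}2^{-n}s_n.\tag{6}$$
Here $0\le\bar s\le t$. The sets $C_t$ are convex and bounded, and they increase with $t$.

*Definition of $f$.* Suppose that $x^i\in C_{t_i}$, $x^i\to x$ and $t_i\to r\ge0$. We claim that $r>0$ and $x\in C_r$. Represent each $x^i$ by (6). Along a subsequence, $s_n^i\to s_n$ for every $n$, and the $Z$-components of $\gamma^i$ converge. Then $\bar s^i\to\bar s=\sum_n2^{-n}s_n$, and $z^i$ converges to some $z\in Z$. The $Y$-component of $x$ has norm at most $\bar s$, so $x\in z+\bar s\Gamma$. For all $t>r$, we have $z_0\in J_t$ and $(z_n,s_n)\in K_t$. The claim follows from Lemma 3(i).

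Next, given $t>0$, take $p\in Z$ with $p_0\in\pi M_t$ and $p_n=0$ for $n\ge1$. By Lemma 3(ii),
$$p+\tfrac14B_Z+\tfrac{3}{16}t'\,\Gamma\subset C_{t'}\qquad(t'\ge t).$$
So every $C_t$ has interior points, and $\bigcup_tC_t=X$. Define $f(x)=\inf\{t>0\mid x\in C_t\}$. By the claim, $0<f<\infty$, and $L(f,\le,t)=C_t$ is closed for every $t>0$. Thus $f$ is lsc and quasiconvex, with bounded level sets.

*Local Lipschitz continuity.* Fix $\bar x$, put $\bar r=f(\bar x)$, and let $\bar x_n$ be the blocks of the $Z$-component of $\bar x$. Choose

- $n\ge1$ with $\|\bar x_n\|+2^{1-n}\bar r\le1/8$,
- $p\in X$ and $\delta\in(0,1/8)$ with $p+3\delta B_X\subset C_{\bar r/2}$,
- $R\ge1$ and $d\in R\Gamma$ with $\|\bar x-p-d\|\le\delta$.

Consider any $x$ with $\|x-\bar x\|\le\delta$ and $r=f(x)\in[\bar r/2,2\bar r]$. In a representation (6) with $t=r$, we have $\|z_n\|\le1/4$. For $0<\varepsilon\le1$, Lemma 3(ii) gives $(z_n,s_n+3\varepsilon/16)\in K_{r+\varepsilon}$. Hence, with $c=3\cdot2^{-n-4}/R\le1$,
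$$x+c\varepsilon d\in C_{r+\varepsilon}.$$
Also $x-d+\delta B_X\subset p+3\delta B_X\subset C_{r+\varepsilon}$. The convex combination with weights $1/(1+c\varepsilon)$ and $c\varepsilon/(1+c\varepsilon)$ gives $x+\frac12c\delta\varepsilon B_X\subset C_{r+\varepsilon}$. Therefore
$$f(x')\le f(x)+\frac2{c\delta}\|x'-x\|\qquad\text{if }\|x'-x\|\le\frac{c\delta}2.$$
Taking $x=\bar x$ shows that $f$ is upper semicontinuous, hence continuous, at $\bar x$. So the estimate applies to all $x$ near $\bar x$, and $f$ is Lipschitz near $\bar x$.

*Absence of contact points.* For $w\in X^*$, let $w_n\in\ell_1$ be the blocks of $w|_Z$. Then
$$\sigma_{C_t}(w)=\sigma_{J_t}(w_0)+\sum_{n\ge1}\sigma_{K_t}\big(w_n,2^{-n}\sigma_\Gamma(w)\big).\tag{7}$$
The inequality "$\le$" follows from (6). For the reverse inequality, choose $\gamma$, $z_0$ and finitely many $(z_n,s_n)$ almost optimally, and set the other pairs equal to $(0,0)$. The $n$th term of the series lies between $0$ and $3\|w_n\|+2^{-n}t\sigma_\Gamma(w)$, so (7) is continuous in $t$.

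Suppose that $(x,w)$ is a contact pair, and let $r=f(x)$. By (2) and this continuity, $\sigma_{C_r}(w)=\langle w,x\rangle$. Represent $x$ by (6) with $t=r$. Then every supremum on the right of (7) is attained, at $z_0$ or at $(z_n,s_n)$. Since $\|z_n\|\to0$, we have $z_{n,0}\ne3$ for all but finitely many $n$. By Lemma 3(iii), (iv) and monotonicity in $t$, there is a single $t\in(0,r)$ at which every term of (7) has the same value as at $r$. So $\sigma_{C_t}(w)=\langle w,x\rangle$, contradicting (2). ∎

We turn to the existence of contact points. The following notion treats two classes of spaces at once.

**Definition 2.** A vector topology $\tau$ on $X$, weaker than the norm topology, is *admissible* if

(A1) every nonempty bounded set has nonempty relatively $\tau$-open subsets of arbitrarily small norm diameter,

(A2) for every bounded sequence $\{y_k\}$ and every $\tau$-neighborhood $V$ of $0$, there are $m\in\mathbb N$, $u\in\operatorname{co}\{y_k\mid k\le m\}$ and $u'\in\operatorname{co}\{y_k\mid k>m\}$ with $u-u'\in V$.

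Recall that $X$ has the *point of continuity property* if, on every nonempty closed bounded set, the identity from the weak topology to the norm topology is continuous at some point. The Radon–Nikodým property implies it.

**Lemma 4.** *A Banach space has an admissible topology if it has the point of continuity property, or if it is a closed subspace of a separable Banach lattice with no subspace isomorphic to $c_0$.*

*Proof.* In the first case, take the weak topology. Applying the hypothesis to the closure of a bounded set gives (A1). Bounded sets are weakly totally bounded, so $y_i-y_j\in V$ for some $i<j$. This gives (A2).

In the second case, we may assume that $X$ is the lattice itself, since (A1) and (A2) pass to subspaces. By [8, Theorems 1.c.4 and 1.b.14], bounded increasing sequences in $X$ converge in norm, and $X$ is represented as an ideal of $L_1(\nu)$, with continuous inclusion, for some probability measure $\nu$. Let $\tau$ be the topology of convergence in measure.

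The ball $B_X$ is closed in the complete metric space $L_0(\nu)$. Indeed, if $x_k\in B_X$ and $x_k\to x$ almost everywhere, then the functions $\inf_{k\ge m}|x_k|\in B_X$ increase to $|x|$. They converge in norm, so $x\in B_X$.

Thus the $L_0$-closure of a nonempty bounded set $A$ lies in $X$. By separability, it is covered by countably many closed balls of any given radius. By Baire's theorem, one of these balls contains a nonempty relatively open subset of that closure, and this subset meets $A$. This proves (A1), by an argument familiar from the theory of semi-embeddings [1].

By Komlós's theorem [6], a bounded sequence in $L_1(\nu)$ has a subsequence whose Cesàro means $\bar y_m$ converge almost everywhere to a finite function. Take $u=\bar y_m$ and $u'=2\bar y_{2m}-\bar y_m$ with $m$ large. This proves (A2). ∎

For a nonempty closed bounded convex set $C$, put
$$P_C=\{(x,w)\in C\times X^*\mid\langle w,x\rangle=\sigma_C(w)\}.$$
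This is a closed subset of $X\times X^*$, which we give the maximum norm.

**Lemma 5.** *Let $D\subset C$ be nonempty and convex, $(x,w)\in P_C$ and $\delta>0$. Suppose that $\sigma_D(w')=\sigma_C(w')$ for all $(x',w')\in P_C$ within distance $\delta$ of $(x,w)$. Then $x\in\operatorname{cl}(\lambda D+(1-\lambda)C)$ for some $\lambda\in(0,1)$.*

*Proof.* Let $C\subset RB_X$, and choose $\lambda\in(0,1)$ with $2R\lambda<(1-\lambda)\delta$. The function $h=\sigma_C-\sigma_D$ is $2R$-Lipschitz. If the conclusion fails, there is $v\in X^*$ with $\langle v,x\rangle>\lambda\sigma_D(v)+(1-\lambda)\sigma_C(v)$. Hence
$$0\le\sigma_C(v)-\langle v,x\rangle<\lambda h(v),\qquad\langle v,x\rangle-\sigma_D(v)>(1-\lambda)h(v).$$
For $\varepsilon>0$, put $w_\varepsilon=w+\varepsilon v$. Sublinearity of support functions gives
$$\sigma_C(w_\varepsilon)-\langle w_\varepsilon,x\rangle\le\varepsilon\lambda h(v),\qquad h(w_\varepsilon)\ge\varepsilon(1-\lambda)h(v).$$
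By (BR), there is $(x',w')\in P_C$ with $\|x'-x\|\le\delta$ and $\|w'-w_\varepsilon\|\le\varepsilon\lambda h(v)/\delta$. Then
$$h(w')\ge\varepsilon h(v)(1-\lambda-2R\lambda/\delta)>0.$$
For small $\varepsilon$ we also have $\|w'-w\|\le\delta$, a contradiction. ∎

**Theorem 3.** *Let $X$ be a Banach space with an admissible topology, and let $f:X\to\mathbb R$ be continuous and quasiconvex. Suppose that $L(f,<,r)$ is nonempty and bounded. Then the set*
$$\{w\in X^*\mid(x,w)\text{ is a contact pair for some } x\text{ with } f(x)=r\}$$
*is norm dense in $X^*$.*

*Proof.* Put $C=\operatorname{cl}L(f,<,r)$. Choose $r_m\uparrow r$ with $\inf f<r_m<r$, and put $D_m=L(f,\le,r_m)\subset\operatorname{int}C$. Let $W\subset X^*\setminus\{0\}$ be a nonempty norm-open set.

Let $\mathcal T$ be the topology on $P_C$ induced by the product of the admissible topology $\tau$ and the norm topology of $X^*$. The set $O_0=P_C\cap(X\times W)$ is $\mathcal T$-open, and it is nonempty by (BR).

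*Claim 1. Every nonempty $\mathcal T$-open set $O$ contains the norm closure of a nonempty $\mathcal T$-open set of arbitrarily small norm diameter.*

Since $\mathcal T$ is regular and weaker than the norm topology, some nonempty $\mathcal T$-open set has its norm closure in $O$. Shrink it by applying (A1) to its projection on $X$, and then by restricting the second coordinate to a small open ball. This proves Claim 1.

*Claim 2. For each $m$, every nonempty $\mathcal T$-open set $O\subset O_0$ contains a pair $(x,w)$ with $\sigma_{D_m}(w)<\sigma_C(w)$.*

Suppose not, and write $D=D_m$. By Claim 1, there are nonempty $\mathcal T$-open sets $O\supset O_1\supset O_2\supset\cdots$ with diameters tending to $0$, each containing the norm closure of the next. By completeness, they have a common point $(x,w)$.

The set $O$ is also relatively norm-open, so Lemma 5 applies. It gives $\lambda\in(0,1)$, $y_k\in D$ and $c_k\in C$ with
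$$\lambda y_k+(1-\lambda)c_k\to x.$$
Since $\langle w,x\rangle=\sigma_C(w)$, both $\langle w,y_k\rangle$ and $\langle w,c_k\rangle$ tend to $\sigma_C(w)$.

Let $z\in X^{**}$ be a weak\* cluster point of $\{y_k\}$. If $z\in X$, then $z\in D\subset\operatorname{int}C$ and $\langle w,z\rangle=\sigma_C(w)$. This is impossible because $w\ne0$. So we can fix $\beta$ with $0<\beta<\operatorname{dist}(z,X)$.

We now use an argument of James [5]. Choose inductively $k_1<k_2<\cdots$ and $v_n\in B_{X^*}$ such that $v_n$ vanishes at $y_{k_1},\dots,y_{k_n}$, while $\langle z,v_n\rangle>\beta$ and $\langle v_i,y_{k_{n+1}}\rangle>\beta$ for $i\le n$. This is possible because the norm of $z$ on the annihilator of a finite-dimensional subspace of $X$ equals its distance to that subspace. After passing to this subsequence, we have for every $n$
$$\|u-u'\|>\beta\quad\text{if } u\in\operatorname{co}\{y_k\mid k\le n\},\ u'\in\operatorname{co}\{y_k\mid k>n\}.\tag{8}$$

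Fix $i$ with $\operatorname{diam}O_i<\lambda\beta/2$. Since $\tau$ is a vector topology weaker than the norm topology, there are a $\tau$-neighborhood $V$ of $0$ and $\eta\in(0,\lambda\beta/4)$ with
$$P_C\cap\big((x+\lambda V+2\eta B_X)\times(w+\eta B_{X^*})\big)\subset O_i.\tag{9}$$
Discard finitely many terms so that, for all $k$,
$$\|\lambda y_k+(1-\lambda)c_k-x\|\le\eta,\qquad\min\{\langle w,y_k\rangle,\langle w,c_k\rangle\}\ge\sigma_C(w)-\eta^2.$$

By (A2), there are $u,u'$ as in (8) with $u-u'\in V$. Let $c'$ be the convex combination of the $c_k$ with the same coefficients as $u'$, and put $p=\lambda u+(1-\lambda)c'\in C$. Then
$$\|p-x-\lambda(u-u')\|\le\eta,\qquad\langle w,p\rangle\ge\sigma_C(w)-\eta^2.$$
By (BR), there is $(x',w')\in P_C$ within distance $\eta$ of $(p,w)$. It belongs to $O_i$ by (9). But (8) gives $\|x'-x\|\ge\lambda\beta-2\eta>\operatorname{diam}O_i$. This contradiction proves Claim 2.

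The condition $\sigma_{D_m}(w)<\sigma_C(w)$ defines a $\mathcal T$-open set. By the two claims, we can therefore choose nonempty $\mathcal T$-open subsets of $O_0$ with diameters tending to $0$, each containing the norm closure of the next, such that this condition holds on the $m$th set. Their common point $(x,w)$ satisfies $w\in W$ and
$$\sigma_{D_m}(w)<\sigma_C(w)=\langle w,x\rangle\quad\text{for all } m.$$
As $w\ne0$, the point $x\in C$ is not in the open set $L(f,<,r)$. So $f(x)=r$, and $(x,w)$ is a contact pair by Lemma 1. ∎

Theorems 2 and 3 together give the following characterization.

**Corollary 2.** *For a separable Banach lattice $X$, the following are equivalent:*

(i) *$X$ has no subspace isomorphic to $c_0$,*

(ii) *every continuous quasiconvex $f:X\to\mathbb R$ with bounded level sets has, for each $r>\inf f$, a contact point $x$ with $f(x)=r$,*

(iii) *every locally Lipschitz quasiconvex $f:X\to\mathbb R$ with bounded level sets has a contact point.*

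*Proof.* Lemma 4 and Theorem 3 show that (i) implies (ii), and (ii) clearly implies (iii). By Sobczyk's theorem [14], every copy of $c_0$ in a separable Banach space is complemented. Hence (iii) implies (i) by Theorem 2. ∎

## 5. Scope of our results

Our first example compares the conditions based on generators with the classical ones.

**Example 1.** Let $f$ be the function of Theorem 1, for instance on $X=\ell_2$, and let $x_0$ be any point. Then $x_0$ is a global solution of
$$\text{minimize } f(x)\quad\text{subject to }\langle f'(x_0),x_0-x\rangle\le0.$$
The affine constraint satisfies the Q-BCQ with respect to its one-element affine generator. The Karush–Kuhn–Tucker condition holds with multiplier $1$. Nevertheless, $\partial_Gf(x_0)=\emptyset$ for every $G$. So the necessary conditions in Theorems 1–3 of [16] do not extend to all analytic quasiconvex objectives on any infinite-dimensional normed space. Theorem 1(ii) explains the failure: replacing the right-hand side $0$ by any $\varepsilon>0$ drops the optimal value from $f(x_0)$ to $0$.

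Now use $g=f-f(x_0)$ as a constraint. It satisfies Slater's condition, and $g'$ never vanishes. Yet by Lemma 2, no generator satisfies the Q-BCQ at any point where $g=0$. Thus the change of generator used in Example 2 of [16] is not always available. The obstruction is the requirement $k_t(\langle w_t,x\rangle)=0$ in the definition of $T(x)$.

The next example shows that Theorem 3 does not extend to lsc functions with extended real values.

**Example 2.** Let $X=L_1[0,1]$, which has an admissible topology. For a probability density $x$, let $f(x)$ be the least $t$ such that $x=0$ almost everywhere on $[t,1]$. Put $f=\infty$ elsewhere. The level sets are closed, convex and bounded, and
$$\sigma_{L(f,\le,s)}(w)=\operatorname*{ess\,sup}_{[0,s]}w\qquad(0<s\le1).$$
If $(x,w)$ were a contact pair, (2) would give $w<\langle w,x\rangle$ almost everywhere on $[0,f(x)]$. Integrating against $x$ gives a contradiction.

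In Theorem 2, "locally Lipschitz" cannot be replaced by "uniformly continuous on bounded sets". Suppose that a quasiconvex $f$ has the latter property and bounded level sets. For each $s<f(x)$, there is then $\delta>0$ with $L(f,\le,s)+\delta B_X\subset L(f,<,f(x))$. Any nonzero functional separating $x$ from $L(f,<,f(x))$ therefore satisfies (2), and every point is a contact point.

Finally, we note two limits of our results. Theorem 3 produces active elements, but it does not assert that their Dini derivatives are finite or that the Q-BCQ holds. Also, we do not know whether Corollary 2 remains true for all separable Banach spaces. Theorem 2 shows that the absence of $c_0$ is necessary in that generality.
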